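# Approximation Schemes for Path Assignment in Attack-Resistant Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— In an attack-resistant network, access points (APs) relay traffic to secret targets, and a compromised AP reveals every target it knows. We study how to choose the paths from APs to targets when APs are compromised independently with arbitrary known probabilities. For $m$ targets, input length $N$, and accuracy $\varepsilon$, we give randomized algorithms with three guarantees. (1) For every $m$, with or without a limit on the number of APs per target, the delivered traffic is at least $1-\varepsilon$ times the optimum, in time $f(\varepsilon)\,\mathrm{poly}(N)$. To our knowledge, only constant factors were known. (2) Without such a limit, and once $m$ exceeds a fixed polynomial in $\log N$ and $1/\varepsilon$, the blocking probability is at most $1+\varepsilon$ times the optimum, however small the optimum is. (3) Without such a limit, $(1+\varepsilon)m+\mathrm{poly}(\log N,1/\varepsilon)$ targets suffice to meet, within a factor $1+\varepsilon$, any per-AP blocking requirements that $m$ targets can meet. They also suffice to choose paths and rates jointly and near-optimally against the worst-case attack, under bandwidth bounds at the APs. The last two algorithms run in time $\mathrm{poly}(N,1/\varepsilon)$. The results are asymptotic, and the polynomials have large degree.**

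***Index Terms*— Resilience, security, multipath routing, attack-resistant networks, approximation schemes, pooled testing.**

## I. Introduction

An attack-resistant network such as SOS [11] admits traffic through public *access points* (APs), which forward it to *targets* whose identities are secret. An intruder who compromises an AP learns its targets and floods them. Each additional path therefore gives one AP another way to reach the sink, while endangering every other AP that uses the same target.

Bu, Norden, and Woo [5] asked for the path assignment that minimizes the probability that a request is blocked. Lee, Misra, and Rubenstein [12, Sec. VI] noted that no polynomial-time optimal algorithm was known and that the available approximations ignored load balancing. They therefore kept the paths fixed and optimized the transmission rates. Yet their simulations show that the paths matter, since the attack cost first falls and then rises as connectivity grows. Li, Mahdian, and Mirrokni [14] solved the assignment problem for equally weighted APs when the number of targets is constant or all compromise probabilities are at least $1/2$.

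We observe that the general problem coincides with *welfare-maximizing pooled testing* with overlapping pools [6]. Exact optimization is consequently NP-hard [6], [7], and the question becomes how closely the optimum can be approached. The best guarantee we know of for general instances is a fraction $1/(e+1)$ of the optimal delivered traffic [6], [15].

There are three obstacles. First, targets that share APs fail together, and even evaluating an assignment is #P-hard [6]. Second, giving each AP a single target removes this correlation but can lose a constant factor [6]. Third, a good network blocks very little, so nearly optimal delivered traffic can still mean a blocking probability far above the minimum.

We obtain randomized algorithms for three objectives. Here $m$ is the number of targets, $N$ is the input length, and $m_0=\mathrm{poly}(\log N,1/\varepsilon)$.

- *Delivered traffic:* For every instance, with or without a fan-in limit at the targets, we deliver a fraction $1-\varepsilon$ of the optimum in time $f(\varepsilon)\,\mathrm{poly}(N)$ (Theorem 1). This problem has no fully polynomial scheme unless P = NP [6].
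- *Blocking probability:* If there is no fan-in limit and $m\ge m_0$, we come within a factor $1+\varepsilon$ of the minimum, using no extra targets (Theorem 2).
- *Individual guarantees:* If there is no fan-in limit, then with $(1+\varepsilon)m+m_0$ targets we meet, within a factor $1+\varepsilon$, any per-AP requirements that $m$ targets can meet (Theorem 3). The same number of targets lets us approximate the minimax objective of [12] over paths and rates together, when only the APs have bandwidth bounds (Corollary 1).

All three results rest on one fact. Treating the failures of an AP's targets as independent gives a lower bound on its blocking probability, and with enough targets this bound can be nearly attained at all APs at once. The *Level-Select algorithm* optimizes the bound by linear programming. The *Block-Shuffle algorithm* builds a network that realizes it.

Section II defines the problems. Sections III and IV describe the two algorithms, and Section V states their guarantees. Sections VI and VII cover related work and practical issues, and Section VIII summarizes. The proofs are in the appendices.

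**TABLE I. Principal notation.**

| Symbol | Meaning |
|---|---|
| $\mathcal A(j)$, $\mathcal T(i)$ | APs of target $j$; targets of AP $i$ |
| $G$ | fan-in limit of a target |
| $q_i$, $h_i$ | compromise probability; hazard $-\ln(1-q_i)$ |
| $\alpha_i$ | probability that AP $i$ is not attacked directly |
| $\gamma_i$, $g_i$ | collateral probability; its product bound |
| $p_i$, $x_i$ | blocking probability; proportion of traffic |
| $\phi(H)$ | $1-e^{-H}$ |
| $L$ | precision parameter |
| $\delta$, $R$, $\sigma$, $M$ | $L^{-10}$, $L^{11}$, $e^{-2L}$, $L^{85}$ |
| $K$, $\eta_c$ | number of classes; nominal hazard of class $c$ |

## II. Problem Formulation

We use the attack model of [5], [12]. There are $n$ APs and $m\ge1$ targets. An *assignment* gives each target $j$ a set $\mathcal A(j)$ of at most $G$ APs, called its *members*. The value $G=\infty$ means that there is no fan-in limit. We let $\mathcal T(i)=\{j:i\in\mathcal A(j)\}$.

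AP $i$ is compromised with probability $q_i$ and suffers a direct denial-of-service attack with probability $d_i$. All these events are independent. A target is *clean* if none of its members is compromised. An AP is *blocked* if it suffers a direct denial-of-service attack or has no clean target.

The *collateral probability* $\gamma_i$ is the probability that every target in $\mathcal T(i)$ has a compromised member other than $i$. With $\alpha_i=(1-q_i)(1-d_i)$, the blocking probability of AP $i$ is

$$p_i=1-\alpha_i+\alpha_i\gamma_i\ \ge\ 1-\alpha_i\ \ge\ q_i. \tag{1}$$

Deleting paths of other APs never increases $\gamma_i$. An AP with $q_i=1$ is always blocked, so we leave it unconnected and assume that $q_i<1$ for all $i$. We also assume that $m<n$ in the input, since otherwise each AP can have its own target, and that $G\le n$ if $G$ is finite. All data are rational and occupy $N$ bits in total.

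### A. Optimization with Fixed Rates

Suppose that AP $i$ carries a given proportion $x_i$ of the traffic, and let $w_i=x_i\alpha_i$. The *blocking probability* and the *delivered traffic* are

$$B=\sum_i x_ip_i,\qquad W=1-B=\sum_iw_i(1-\gamma_i). \tag{2}$$

Their optimal values over assignments with $m$ targets are $B^*$ and $W^*$.

### B. Joint Optimization of Paths and Rates

In [12], the attack cost of AP $i$ is $p_ix_i$. Given fraction bounds $b_i$ with $\sum_ib_i\ge1$, we let the assignment vary along with the rates:

$$a^*=\min_{\text{assignment},\,\mathbf x}\ \max_i\,p_ix_i\quad\text{subject to}\quad 0\le x_i\le b_i,\ \ \sum_ix_i=1. \tag{3}$$

Unlike [12], we place no bandwidth bounds on the targets in this problem.

### C. The Product Bound

The *hazard* of AP $i$ is $h_i=-\ln(1-q_i)\ge q_i$. A set $S$ of APs has hazard $h(S)=\sum_{i\in S}h_i$ and *mass* $\sum_{i\in S}q_i$. It contains a compromised AP with probability $\phi(h(S))$, where $\phi(H)=1-e^{-H}$. Harris's inequality (Appendix I) gives

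$$\gamma_i\ \ge\ g_i:=\prod_{j\in\mathcal T(i)}y_{ij},\qquad y_{ij}=\phi\big(h(\mathcal A(j)\setminus\{i\})\big). \tag{4}$$

This bound is familiar from group testing [1], [16].

## III. Level-Select Algorithm

The Level-Select algorithm decides how much protection each AP receives, without yet choosing any paths. Its analysis is in Appendix II-A.

Let $L$ be an integer larger than a sufficiently large absolute constant, and set

$$\delta=L^{-10},\qquad R=L/\delta=L^{11},\qquad\sigma=e^{-2L}.$$

All constants in $O(\cdot)$ are absolute. Both algorithms assume that

$$G=\infty\quad\text{or}\quad q_i\ge1/(LG)\text{ for all }i. \tag{5}$$

The proof of Theorem 1 removes this assumption.

### A. Description of the Level-Select Algorithm

*Classes.* AP $i$ is *heavy* if $h_i>L$, *light* if $1/(\sigma G)\le h_i\le\sigma^2$, and *ordinary* otherwise, where $1/\infty=0$. We round the hazard of each ordinary AP up to an integer power of $1+\delta$. Ordinary APs with the same rounded value form a *class* $c$, and that value is its *nominal hazard* $\eta_c$. The light APs form a separate class $0$, with $\eta_0=(1+\delta)\sigma$.

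By (5), ordinary hazards lie in $[\sigma^2,L]$ or, for finite $G$, in $[1/(LG),1/(\sigma G)]$. Hence the number of classes is $K=O(L^{11})$, regardless of $n$. An ordinary AP has *size* $s_i=1$, and a light AP has size $s_i=h_i/\sigma$.

*Configurations.* A *configuration* $F$ describes one target as a collection of *slots*. It consists of:

- a *head* slot of some class $c_0$;
- a budget $H\in[\sigma,L]$ that is a power of $1+\delta$; and
- $n_c\le2n$ *body* slots of each class $c$ with $\eta_c\le\eta_{c_0}$.

At most $G$ slots may have nonzero class, and we require

$$\sum_c\left\lceil\frac{Kn_c\eta_c}{\delta H}\right\rceil\le\frac K\delta. \tag{6}$$

Each slot of class $c$ has nominal hazard $\eta_c$ and *level*

$$\min\left\{R,\ \left\lfloor-\delta^{-1}\ln\phi(H+\eta_{c_0}-\eta_c)\right\rfloor\right\}.$$

Thus slots of the same class in $F$ have the same level. We let $F(c,k)$ count the slots of class $c$ and level $k$. By (6), the body has nominal hazard at most $H$. The whole configuration therefore has nominal hazard at most $3L$, and for any slot of level $k$,

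$$\phi(\text{total nominal hazard of the other slots})\le e^{-\delta k}. \tag{7}$$

*Patterns.* A *pattern* $\pi$ describes the paths of one AP. It consists of a level $\ell\in\{1,\dots,R\}$ and a list of at most $\ell$ integers from $\{1,\dots,R\}$ whose sum is at least $\ell$. We let $\pi(k)$ count the entries equal to $k$.

*Options.* Each AP takes an *option* $o$. This is a level $\ell\in\{0,\dots,R\}$, a private target ($\mathsf{pri}$), or *insurance* ($\mathsf{ins}$). Insured APs will be served by a separate subnetwork that is wasteful but very reliable. The intended collateral probabilities are

$$v(\ell)=e^{-\delta\ell},\qquad v(\mathsf{pri})=v(\mathsf{ins})=0.$$

The algorithm receives costs $\kappa_{io}$ that satisfy $\kappa_{i,\mathsf{ins}}\le\kappa_{io}$ for all $i$ and $o$. The program $\mathrm{LP}(m)$ minimizes $\sum_{i,o}\kappa_{io}z_{io}$ over nonnegative variables $z_{io}$, $X_F$, $Y_{c\pi}$, subject to

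$$\sum_oz_{io}=1\ \ \forall i,\qquad z_{i\ell}=0\ \text{ for heavy }i\text{ and }\ell\ge1, \tag{8}$$

$$\sum_{i\text{ in class }c}s_iz_{i\ell}\le\sum_{\pi\text{ of level }\ell}Y_{c\pi}\qquad\forall c,\ \forall\ell\ge1, \tag{9}$$

$$\sum_\pi\pi(k)Y_{c\pi}\le\sum_FF(c,k)X_F\qquad\forall c,\ \forall k\ge1, \tag{10}$$

$$\sum_FX_F+\sum_iz_{i,\mathsf{pri}}\le\Big(1-\frac1{2L^2}\Big)m, \tag{11}$$

$$\sum_iq_iz_{i,\mathsf{ins}}\le m/L^7. \tag{12}$$

**Algorithm 1** Level-Select

1. Compute an optimal solution $(z,X,Y)$ of $\mathrm{LP}(m)$.
2. With $X$ and $Y$ fixed, replace $z$ by an optimal vertex.
3. If $z_{io}=1$ for some $o$, set $o_i=o$. Otherwise set $o_i=\mathsf{ins}$.
4. Reduce the supports of $X$ and $Y$ to at most $KR+1$ and $2KR$ entries, respectively, preserving every sum in (9)–(11).

### B. Discussion of the Level-Select Algorithm

The algorithm is deterministic and runs in time polynomial in $N$, $L$, and the length of the costs. For fixed $(c_0,H)$, configurations are the paths of a layered acyclic graph with one layer per class. A node records the part of budget (6) spent so far and the number of slots of nonzero class. Patterns are likewise paths whose nodes record the length and sum of a list. The counts $F(c,k)$ and $\pi(k)$ are additive along these paths. We can therefore replace $X$ and $Y$ by flows in graphs of polynomial size, and recover them by path decomposition. Step 4 is Carathéodory's theorem for cones.

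The vertex in Step 2 has at most $n+KR+2$ positive coordinates, so at most $KR+2$ APs are fractional. Since insurance is the cheapest option,

$$\sum_i\kappa_{i,o_i}\le\text{the optimal value of }\mathrm{LP}(m). \tag{13}$$

We describe logarithms and exponentials as exact. Polynomially many bits suffice, since rounding a hazard up or a level down by one more step changes only the absolute constants.

## IV. Block-Shuffle Algorithm

The Block-Shuffle algorithm turns the output of Level-Select into an assignment. It requires $m\ge L^{128}$ and takes a tolerance $\tau\in[e^{-L},1]$. Its analysis is in Appendix II-B.

### A. Description of the Block-Shuffle Algorithm

A *unit* is an ordinary AP of positive level, or a bundle of light APs formed in Step 2 below. Placing a unit in a slot connects all its APs to that target. To *insure* an AP or a unit is to cancel its reservations and paths and set it aside for Step 9. APs of level $0$ stay unconnected.

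A *block* consists of $M=L^{85}$ targets with the same configuration. Let $\rho_c=\phi(\eta_c)$. If each target of a block has $r_c$ slots of class $c$, then $c$ is *thin* in that block when $Mr_c\rho_c<L^{66}$.

**Algorithm 2** Block-Shuffle

1. Give each AP with option $\mathsf{pri}$ its own target. Insure each AP with option $\mathsf{ins}$.
2. For each $\ell\ge1$, collect the light APs of level $\ell$ into bundles, closing a bundle when its hazard reaches $\sigma$. Insure the unfinished bundle.
3. Give each pattern $\pi$ to $\lfloor Y_{c\pi}\rfloor$ units of its level in each class $c$, or to as many as remain. Insure the units left without a pattern.
4. Open $\lceil X_F/M\rceil$ blocks of each configuration $F$.
5. Process the units in turn. For each entry $k$ of a unit's pattern, reserve room for it among the slots of its class and of level $k$, using a different block for each entry. If this is impossible, insure the unit.
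6. Insure each unit that has a reservation in a block where its class is thin.
7. Make up to $L$ attempts of the following, and report failure if none succeeds.
   - Independently for each block and class, place the units reserved there in distinct, uniformly random slots of that class.
   - Estimate $\gamma_i$ within $\tau$ by sampling, for each placed AP. Mark $i$ if its estimate exceeds $(1+\delta/L)v(o_i)+2\tau$.
   - If the marked APs have mass at most $m/L^7$, insure them and go to Step 8.
8. While a target has more than $G$ members, insure its member with the least $q_i$.
9. Connect the insured APs to new targets as in Lemma 3.

### B. Discussion of the Block-Shuffle Algorithm

Once the set of compromised APs is fixed, the shuffles in different blocks are independent. Moreover, a class that is not thin almost never has many more compromised units in a block than expected. Together, these facts make the targets of an AP fail almost independently.

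The steps that insure APs remove the cases where this reasoning breaks down. They may remove very many APs, but only a small mass, and the price of insurance depends only on mass. Lemma 5 shows that, with probability at least $1-e^{-L}$, the algorithm uses at most $m-L^3$ targets and achieves

$$\gamma_i\le(1+\delta/L)\,v(o_i)+3\tau\qquad\text{for every AP }i. \tag{14}$$

## V. Application to Path Assignment

Different costs $\kappa_{io}$ give different guarantees, which we prove in Appendix II-D. Let $0<\varepsilon\le1/2$ be rational, let $C$ be a sufficiently large absolute constant, and define

$$m_0=\lceil C(\ln N+1/\varepsilon)\rceil^{128}.$$

Each algorithm below succeeds with probability at least $1-\varepsilon$. It outputs a single assignment, and the probabilities $p_i$ refer only to the attacks on that assignment.

*Theorem 1: (Delivered traffic)* For every $m$ and $G$, an assignment with at most $m$ targets and $W\ge(1-\varepsilon)W^*$ can be computed in time $f(\varepsilon)\,\mathrm{poly}(N)$, for a computable function $f$.

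*Theorem 2: (Blocking probability)* If $G=\infty$ and $m\ge m_0$, an assignment with at most $m$ targets and $B\le(1+\varepsilon)B^*$ can be computed in time $\mathrm{poly}(N,1/\varepsilon)$.

*Theorem 3: (Individual guarantees)* Let $G=\infty$. Let $f_1,\dots,f_n$ be nondecreasing, rational-valued functions on the rationals in $[0,1]$ that can be evaluated in polynomial time. In time $\mathrm{poly}(N,1/\varepsilon)$, one can compute:

1. deterministically, numbers $\beta_i$ such that $\sum_if_i(\beta_i)\le\sum_if_i(p_i^*)$ for the blocking probabilities $p_i^*$ of every assignment with $m$ targets; and
2. an assignment with at most $(1+\varepsilon)m+m_0$ targets in which $p_i\le(1+\varepsilon)\beta_i$ for every $i$.

For example, let $f_i$ be $0$ up to a required blocking probability and $1$ above it. If $m$ targets can meet all the requirements, then the output meets each of them within a factor $1+\varepsilon$.

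*Corollary 1: (Paths and rates)* If $G=\infty$, then in time $\mathrm{poly}(N,1/\varepsilon)$ one can compute an assignment with at most $(1+\varepsilon)m+m_0$ targets, and rates feasible for (3), such that $\max_ip_ix_i\le(1+\varepsilon)^2a^*$.

## VI. Related Work

Path assignment was introduced in [5], and rate allocation on a given assignment was solved in [12]. For equally weighted APs, [14] gives a polynomial-time algorithm when $m$ is constant. It also shows that one target per AP is optimal when all $q_i\ge1/2$, and finds the best such assignment. Our algorithms allow arbitrary weights and probabilities, with $m$ part of the input.

In pooled testing [6], APs become individuals with utilities $x_i(1-d_i)$, targets become tests, and $G$ is the pool size. The case of one test without a size limit is NP-hard and has a fully polynomial scheme [7]. For many tests, a greedy algorithm with an exact single-test subroutine achieves a fraction $1/(e+1)$ of the optimum, and a fully polynomial variant achieves a smaller constant [6]. The same fraction $1/(e+1)$ appears in [15], which studies adaptive tests. Theorem 1 replaces these constants by $1-\varepsilon$ for nonadaptive tests, for every pool size and test budget.

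Bound (4) is used for lower bounds in [1], [2], [16]. For identically distributed items, designs made of independently shuffled rounds are proposed in [3] and analyzed in [2] by fixing the number of defectives. Our blocks build on that idea. Weighted Bloom filters [4] also give different items different numbers of cells. What we add is a program that covers all assignments on a finite instance with arbitrary probabilities, and a rounding that has small relative error at every AP.

Configuration programs and the rounding of their vertices come from bin packing (e.g., [9]). Our insurance subnetwork uses the codes of Kautz and Singleton [10]. For few targets, we combine Lenstra's algorithm [13] with the rounding of Shmoys and Tardos [17].

## VII. Practical Issues

*Constants:* We have not optimized the exponent $128$ or the function $f$. The algorithms establish what can be approximated in polynomial time, but they are not practical as they stand, and we report no experiments.

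*Few targets:* When $m<m_0$, Theorem 1 gives additive error $\varepsilon$ in $B$, and Theorem 3 gives relative error with extra targets. We do not know whether relative error is achievable for all $m$ without extra targets.

*Distributed operation:* Our algorithms are centralized. Once the paths are installed, the rates can be adjusted by the distributed algorithms of [12].

*Attack model:* We assume independent compromises with known probabilities. Our guarantees do not cover an intruder who sees the assignment before choosing which APs to compromise.

## VIII. Conclusions

Under independent compromises, one linear program captures the trade-off between resiliency and security up to small errors, once there are enough targets. Together with a separate method for few targets, it yields an approximation scheme for delivered traffic on all instances. Without fan-in limits, it also gives relative error in the blocking probability for $m\ge m_0$. With extra targets, it further gives per-AP guarantees and a joint choice of paths and rates.

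## Appendix I: Standard Tools

Harris's inequality [8] states that increasing events $E_t$ of independent binary variables satisfy $P(\bigcap_tE_t)\ge\prod_tP(E_t)$. The Chernoff bound states that a binomial variable of mean $\mu$ exceeds $(1+\xi)\mu$ with probability at most $e^{-\xi^2\mu/3}$, for $0<\xi\le1$. By [13], a rational mixed-integer linear program with $k$ integer variables can be solved in time polynomial in its length, multiplied by a computable function of $k$.

*Property 1:* For $\theta\ge1$, $H,H'\ge0$, and $\rho_t\in[0,1]$, we have $\phi(\theta H)\le\theta\phi(H)$, $\phi(H+H')\le\phi(H)+H'$, and

$$1-\prod_t\big(1-\min\{1,\theta\rho_t\}\big)\le\theta\Big(1-\prod_t(1-\rho_t)\Big).$$

*Proof:* The first two claims follow from concavity and $\phi'\le1$. For the third, expand both sides using $1-\prod_t(1-u_t)=\sum_tu_t\prod_{s<t}(1-u_s)$, and compare terms. ∎

*Property 2:* For $t>0$, a set of APs of mass $Q$ can be split into at most $2Q/t+1$ parts, each of which is a singleton or has mass at most $t$.

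*Proof:* Start from singletons, and merge two parts of mass at most $t/2$ for as long as possible. At the end, all parts but at most one have mass above $t/2$. ∎

## Appendix II: Proofs

### A. Correctness of the Level-Select Algorithm

We first encode an arbitrary assignment by configurations and patterns. We then show how to meet the reduced target budget (11).

*Lemma 1: (Encoding)* Consider an assignment with $m'$ targets on one or two copies of the set of APs. There is a solution of (8)–(10) on these APs, with $z$ integral and no AP insured, such that $\sum_FX_F+\sum_iz_{i,\mathsf{pri}}\le m'$. Moreover, there are $\Delta_i\ge0$ with $\sum_iq_i\Delta_i=O(m'/L^9)$ such that each AP $i$ of level $\ell$ satisfies

$$e^{-\delta\ell}\le e^{\Delta_i}\max\{g_i,e^{-L}\}.$$

*Proof:* Let $\omega_{ij}=-\ln y_{ij}\in(0,\infty]$ and $S_j=\{i\in\mathcal A(j):\omega_{ij}\ge\delta\}$. For $i\in S_j$, we have $1-y_{ij}\ge\delta/2$, so $h(\mathcal A(j)\setminus\{i\})\le\ln(2/\delta)\le L/8$.

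If $|S_j|=1$, give its member the option $\mathsf{pri}$ and set its $\Delta_i=0$. If $|S_j|\ge2$, then $h(S_j)\le L/4$, so $S_j$ contains no heavy AP. In that case we build a configuration $F$ and add $1$ to $X_F$.

The configuration has one slot for each ordinary member of $S_j$. It also has $\lfloor u/\sigma\rfloor+1\le2n$ slots of class $0$, where $u$ is the hazard of the light members of $S_j$. Its head is a slot of largest nominal hazard. Let $V$ be the nominal hazard of the body, and let $H$ be the least power of $1+\delta$ that is at least $\max\{\sigma,V/(1-\delta)\}$. Then $H\le(1+3\delta)(V+\sigma)\le L$. The left side of (6) is at most $K(1-\delta)/\delta+K=K/\delta$, so $F$ is a configuration.

Let $i\in S_j$ have class $c$. Whether $i$ is ordinary or light, omitting one slot of class $c$ leaves nominal hazard

$$V+\eta_{c_0}-\eta_c\le(1+\delta)\big(h(S_j\setminus\{i\})+\sigma\big).$$

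Since $\eta_{c_0}\ge\eta_c$ and $2\sigma\le\delta e^{-L}$, Property 1 gives

$$\phi(H+\eta_{c_0}-\eta_c)\le(1+O(\delta))(y_{ij}+2\sigma)\le(1+O(\delta))\max\{y_{ij},e^{-L}\}.$$

Let $k_{ij}$ be the level of class $c$ in $F$. At every target, set $k_{ij}=0$ for $i\in\mathcal A(j)\setminus S_j$. For each path of a non-private AP, the shortfall then satisfies

$$\Delta_{ij}:=\max\big\{0,\ \min\{\omega_{ij},L\}-\delta k_{ij}\big\}\le\min\{\omega_{ij},O(\delta)\}.$$

Give each non-private AP the level $\ell=\min\{R,\sum_jk_{ij}\}$, and let $\Delta_i=\sum_j\Delta_{ij}$. Then $\delta\ell\ge\min\{L,-\ln g_i\}-\Delta_i$, as claimed. Heavy non-private APs receive level $0$.

If $\ell\ge1$, take $\ell$ of the positive values $k_{ij}$, or all of them if there are fewer. They form a pattern $\pi$ of level $\ell$, and we add $s_i$ to $Y_{c\pi}$, where $c$ is the class of $i$. This gives (9). Constraint (10) holds because each ordinary AP uses its own slots, while the light APs of $S_j$ have total size $u/\sigma$.

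Finally, consider a target whose members have mass $Q$. If $Q\le L$, it contributes $O(\delta L)$ to $\sum_iq_i\Delta_i$. If $Q>L$, then $h(\mathcal A(j)\setminus\{i\})\ge Q-1$, so $\omega_{ij}\le2e^{1-Q}$ for each member. The contribution is then at most $2Qe^{1-Q}\le\delta$. Summing over the targets gives $O(m'/L^9)$. ∎

For a solution of the program, write $v_i=\sum_oz_{io}v(o)$.

*Lemma 2: (Relaxation)* Let an assignment with $m$ targets have collateral probabilities $\gamma_i$.

(a) $\mathrm{LP}(m)$ has a solution with $1-v_i\ge(1-1/L)(1-\gamma_i)$ for all $i$.

(b) If $G=\infty$, then $\mathrm{LP}(m)$ has a solution with $v_i\le(1+3/L)\gamma_i+2q_i/L+2e^{-L}$ for all $i$.

(c) If $m^+\ge(1+1/L)m$, then $\mathrm{LP}(m^+)$ has a solution with $z$ integral and $v_i\le(1+2/L)\gamma_i+2e^{-L}$ for all $i$.

*Proof:* We use $g_i\le\gamma_i$ throughout. For (c), take the solution of Lemma 1 and give the option $\mathsf{ins}$ to every AP with $\Delta_i>1/L$. These APs have mass $O(m/L^8)$, so (12) holds. Constraint (11) holds because $m\le(1-1/(2L^2))m^+$.

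For (a) and (b), we instead move weight $1-e^{-\Delta_i}\le\Delta_i$ from each AP's level to $\mathsf{ins}$. We call the result the *adjusted solution*. It satisfies (8)–(10), has insured mass $O(m'/L^9)$, and has $v_i\le\max\{g_i,e^{-L}\}$.

For (a), multiply all variables of the adjusted solution by $1-1/(2L^2)$, and put each AP's remaining weight on level $0$. The result is feasible, and

$$1-v_i\ge\big(1-1/(2L^2)\big)(1-e^{-L})(1-g_i)\ge(1-1/L)(1-\gamma_i).$$

For (b), take two disjoint copies of the whole network. Independently for each target $j$, merge its two copies into one target with probability $\nu=L^{-2}$. The expected number of targets is $(2-\nu)m$. Form the adjusted solution for each outcome, and take its expectation. Then halve $X$ and $Y$, and average $z$ over the two copies of each AP. This gives a solution of $\mathrm{LP}(m)$ with $v_i\le E[g_i']+e^{-L}$, where $g_i'$ is the product bound after merging.

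Merging changes $y_{ij}$ to $1-(1-y_{ij})^2(1-q_i)$. The expected value $\bar y_{ij}$ of this factor therefore satisfies

$$\bar y_{ij}\le y_{ij}+\nu(1-y_{ij})\min\{1,\,y_{ij}+q_i\},$$

and $E[g_i']=\prod_j\bar y_{ij}$. Let $S=\sum_{j\in\mathcal T(i)}(1-y_{ij})$.

If $S>2L$, then $E[g_i']\le e^{-(1-\nu)S}\le e^{-L}$. Otherwise, let $u_j=y_{ij}(1+\nu(1-y_{ij}))\le1$, so that $\bar y_{ij}\le u_j+\nu(1-y_{ij})q_i$. A product of numbers in $[0,1]$ is nondecreasing and $1$-Lipschitz in each factor. Hence

$$E[g_i']\le\prod_ju_j+\nu Sq_i\le e^{\nu S}g_i+\nu Sq_i\le(1+3/L)g_i+2q_i/L.\qquad∎$$

*Remark:* Discarding targets, as in (a), causes an additive error in the blocking probability. Merging a target with its own copy causes a relative error, up to the term $2e^{-L}$, because $q_i\le p_i$.

### B. Correctness of the Block-Shuffle Algorithm

*Lemma 3: (Insurance)* Let a set $I$ of APs have mass at most $\mu$, where $\mu\ge1$. In polynomial time, it can be connected to $O(L^4\mu)$ new targets, respecting $G$, so that $\gamma_i\le2\sigma$ for all $i\in I$.

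*Proof:* By Property 2, split $I$ into at most $2\mu+1$ groups of mass at most $1$. Split each group into at most $2/\sigma+1$ parts, each a singleton or of mass at most $\sigma$.

Choose a prime $Z\in[L^2,2L^2]$, and give each group $Z^2$ targets indexed by $\mathbb F_Z^2$. Following [10], give the parts of a group distinct polynomials of degree less than $L$ over $\mathbb F_Z$. There are enough, since $Z^L\ge2/\sigma+1$. Connect each part to the $Z$ targets on the graph of its polynomial.

Two parts share fewer than $L$ targets. Suppose that every target of $i$ has a compromised member other than $i$. Then either another AP in the part of $i$ is compromised, or at least $L$ APs in its group are. These events have probabilities at most $\sigma$ and $1/L!\le\sigma$, respectively.

If $G$ is finite, split each overfull target into as few targets of at most $G$ members as possible. This increases no $\gamma_i$. By (5), it adds at most $Z|I|/G\le ZL\mu$ targets. ∎

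*Lemma 4: (Near-independence)* In one attempt of Step 7, each placed AP $i$ of level $\ell$ satisfies

$$\gamma_i\le(1+\delta/L)e^{-\delta\ell}+e^{-L} \tag{15}$$

with probability at least $1-5L^{-10}$ over the placement.

*Proof:* For the analysis, add distinct dummy units to fill all unreserved slots of the classes that are not thin. In each block, each such class is then placed by a uniformly random bijection. Slots of thin classes are empty.

Call a real unit *hit* if it contains a compromised AP. A bundle has hazard at most $\sigma+\sigma^2\le\eta_0$, so real units of class $c$ are hit independently with probability at most $\rho_c$. We pass to the model in which every real or dummy unit of class $c$ is hit independently with probability exactly $\rho_c$.

Let $U$ be the unit of $i$, with reservations in blocks $1,\dots,r$, where $r\le R$. For a fixed placement, let $\Gamma$ be the probability in this model that each target of $U$ contains a hit unit other than $U$. By monotonicity, and allowing for the other APs in a bundle, we have $\gamma_i\le\Gamma+2\sigma$.

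The probability $\tilde y_t$ that the target of $U$ in block $t$ contains another hit unit does not depend on the placement. Let $\tilde g=\prod_t\tilde y_t$. By (7) and the definition of a pattern, $\tilde g\le e^{-\delta\ell}$. By Harris's inequality, $\Gamma\ge\tilde g$ for every placement.

To bound $E[\Gamma]$, we draw the hit units first and the placement second. Let $\xi=L^{-32}$. Call the hit set *typical* if, in each of the $r$ blocks, each class $c$ that is not thin has at most $(1+\xi)Mr_c\rho_c$ hit units. By the Chernoff bound, the hit set fails to be typical with probability at most

$$RK\,e^{-\xi^2L^{66}/3}=RK\,e^{-L^2/3}\le\sigma.$$

Fix a typical hit set and a block $t$. Reveal the slot of $U$, and then the other occupants of its target one at a time. At least $(M-1)r_c$ slots of class $c$ remain unrevealed throughout. Thus each occupant of class $c$ is hit with conditional probability at most

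$$(1+\xi)M\rho_c/(M-1)\le(1+2\xi)\rho_c.$$

By Property 1, the target contains another hit unit with probability at most $(1+2\xi)\tilde y_t$. The blocks are shuffled independently, so

$$E[\Gamma]\le(1+2\xi)^R\,\tilde g+\sigma\le(1+4L^{-21})\,\tilde g+\sigma.$$

Markov's inequality for the nonnegative variable $\Gamma-\tilde g$ now gives

$$P\big(\Gamma-\tilde g>L^{-11}\tilde g+e^{-L}/2\big)\le4L^{-10}+2e^{-L}\le5L^{-10}.$$

Since $\delta/L=L^{-11}$ and $2\sigma\le e^{-L}/2$, the lemma follows. ∎

*Lemma 5: (Realization)* Let $m\ge L^{128}$ and $e^{-L}\le\tau\le1$. The Block-Shuffle algorithm runs in time $\mathrm{poly}(N,m,1/\tau)$. With probability at least $1-e^{-L}$, it returns an assignment that respects $G$, has at most $m-L^3$ targets, and satisfies (14).

*Proof:* By (11), the private targets and the targets in blocks number at most

$$\Big(1-\frac1{2L^2}\Big)m+M(KR+1)=m-\frac m{2L^2}+O(L^{107})\le m. \tag{16}$$

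We bound the mass insured in each step. A unit of class $c$ has mass at most $\min\{1,\eta_c,2\rho_c\}$.

*Steps 1–3.* Step 1 insures mass at most $m/L^7+KR+2$, and Step 2 at most $R\sigma$. Each unit has total size at least $1$. By (9), the number of units of class $c$ and level $\ell$ is therefore at most the sum of $Y_{c\pi}$ over patterns of level $\ell$. Since $Y$ has at most $2KR$ nonzero entries, Step 3 insures at most $2KR$ units.

*Step 5.* Slots of one class in a block have the same level, so different values of $k$ in a pattern automatically use different blocks. A unit of class $c$ is thus rejected only if, for some entry $k$, fewer than $\pi(k)\le R$ blocks have a free slot of class $c$ and level $k$. Charge the rejection to such a pair $(c,k)$.

At the first rejection charged to $(c,k)$, the free slots of this kind have total nominal hazard at most $3LMR$. By (10), they are at least as numerous as the requests for such slots that have not been granted. Every unit ever charged to $(c,k)$ has such a request at that moment. These units therefore have mass at most $3LMR$. Summing over the pairs gives $3LMKR^2=O(L^{119})$.

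*Step 6.* There are at most $m/M$ blocks, and each thin class in a block accounts for mass at most $2L^{66}$. The total is at most $2KL^{66}m/M=O(m/L^8)$.

*Step 7.* By Hoeffding's inequality, $O(\tau^{-2}(L+\log n))$ samples per attempt make all estimates accurate, except with probability $e^{-2L}$. With accurate estimates, every marked AP violates (15), and every unmarked placed AP satisfies (14).

The placed APs have mass at most $3Lm$. By Lemma 4, those violating (15) have expected mass at most $15m/L^9$. This mass exceeds $m/L^7$ with probability at most $15/L^2\le e^{-2}$, so it does so in all $L$ attempts with probability at most $e^{-2L}$. A successful attempt insures mass at most $m/L^7$.

*Step 8.* Suppose that $G$ is finite. A target has at most $G$ ordinary members. Its light members have total hazard at most $3L$, and each has hazard at least $1/(\sigma G)$, so there are at most $3L\sigma G$ of them. An overfull target thus sheds at most a fraction $3L\sigma$ of its members, chosen by least mass. The total mass insured is at most $9L^2\sigma m$.

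Since $m\ge L^{128}$, these masses sum to at most $3m/L^7$. By Lemma 3, Step 9 uses $O(m/L^3)$ targets. Together with (16), this gives at most $m-L^3$ targets.

Insured APs have $\gamma_i\le2\sigma$, private APs have $\gamma_i=0$, and (14) is trivial at level $0$. The remaining APs satisfied (14) in Step 7, and deleting the paths of other APs preserves it. ∎

### C. Two Special Cases

Call an AP *safe* if $q_i\le(\varepsilon/n)^4$. We treat safe APs separately, so that the additive terms above become relative errors for all the others.

*Lemma 6: (Safe APs)* If $G=\infty$, the safe APs can be connected in polynomial time to $O(\log^2N)$ new targets so that $\gamma_i\le\varepsilon^2q_i$ for each of them.

*Proof:* The APs with $q_i=0$ share one target. Let $t_0=(\varepsilon/n)^4$ and $t_{s+1}=t_s^{3/2}$. Group the others by the interval $(t_{s+1},t_s]$ that contains $q_i$. Positive input probabilities are at least $2^{-N}$, so there are $O(\log N)$ groups.

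Give each group $O(\log n)$ targets, and give its APs distinct nonempty subsets of equal size. No subset contains another, so covering the targets of $i$ takes two other compromised APs in its group. Hence

$$\gamma_i\le n^2t_s^2=n^2t_s^{1/2}\,t_{s+1}\le\varepsilon^2q_i.\qquad∎$$

*Lemma 7: (Few targets)* For every $G$, and without assumption (5), an assignment with $W\ge(1-O(\varepsilon))W^*$ can be computed deterministically in time $\mathrm{poly}(N)$ multiplied by a computable function of $m$ and $\varepsilon$.

*Proof:* We first bound the hazards of the shared targets. Let target $j$ of an optimal assignment have members of mass $Q$. Apply Property 2 with $t=1/2$. Each part, placed alone on one target, delivers at least half of its total weight. Therefore

$$\sum_{i\in\mathcal A(j)}w_i\le2(4Q+1)W^*.$$

Delete every path $(i,j)$ with $h(\mathcal A(j)\setminus\{i\})>\lambda/2$. Each such path accounts for a loss of at most

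$$w_i\,e^{-h(\mathcal A(j)\setminus\{i\})}\le w_i\,e^{-\lambda/4}e^{(1-Q)/2}.$$

The total loss is $O(me^{-\lambda/4})W^*$, which is at most $\varepsilon W^*$ for an integer $\lambda=O(\log(m/\varepsilon))$. Every target that retains two members now has hazard at most $\lambda$. An AP that is alone on a target becomes private and drops its other paths. We obtain $m_1$ *shared* targets of hazard at most $\lambda$, and at most $m-m_1$ private APs.

The *type* of a non-private AP is its set $S$ of shared targets. For $S\ne\emptyset$, let $H_S\le\lambda$ be the total hazard of that type. Let $\psi_S(\mathbf H)$ be the probability that some target in $S$ is clean when each type $S'$ independently contains a compromised AP with probability $\phi(H_{S'})$. An AP of type $S\neq\emptyset$ delivers $x_i(1-d_i)\psi_S(\mathbf H)$, and a private AP delivers $w_i$.

The function $\psi_S$ is nonincreasing. Conditioning on no additional compromise shows that, for $\mathbf H'\ge0$,

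$$\psi_S(\mathbf H+\mathbf H')\ge e^{-\|\mathbf H'\|_1}\,\psi_S(\mathbf H). \tag{17}$$

Let $\chi=\varepsilon2^{-m}$. Divide $[0,\lambda]$ into *ranges*, namely $[0,\chi]$ and intervals of length at most $\chi^2/(\lambda+\chi)$. Enumerate $m_1$ and all vectors $\hat{\mathbf H}$ whose entries are multiples of $\chi$ in $[0,\lambda+\chi]$. For each choice, assign the APs fractionally to the types and to the private option, subject to these constraints:

- The private amount is an integer at most $m-m_1$.
- Each nonempty type receives only APs of hazard at most $\lambda$, and an integer amount from each range.
- Each nonempty type $S$ receives total hazard at most $\hat H_S$.
- The types containing any given target receive a total amount of at most $G$.

Maximize the delivered traffic, with $\psi_S(\hat{\mathbf H})$ in place of $\psi_S(\mathbf H)$. The number of integer variables depends only on $m$ and $\varepsilon$, so [13] applies. Some choice has $H_S\le\hat H_S\le H_S+\chi$ for all $S$. By (17), the best value over all choices is at least $e^{-\varepsilon}(1-\varepsilon)W^*$.

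We round the best solution as in [17]. For each nonempty type and each range, sort the assigned fractions by hazard and cut them into consecutive *seats* of amount $1$. Cut the private amount into seats as well. This gives a fractional bipartite matching that fills every seat and uses each AP at most once. Its support contains an integral matching that fills every seat and has at least the same value. All counts are preserved, so the fan-in limit holds.

For a given type and range, rounding raises the hazard by at most the sum, over seats, of the difference between the largest and smallest hazard in the seat. By the sorting, this sum is at most the length of the range. A type uses at most $(\lambda+\chi)/\chi$ ranges above $\chi$, so its final hazard is at most $\hat H_S+2\chi$. By (17), the true delivered traffic is at least $e^{-2\varepsilon}$ times the value of the program.

To obtain rational programs, approximate each hazard from below within $\chi/n$ and each $\psi_S(\hat{\mathbf H})$ within a factor $1\pm\varepsilon$. This costs another factor $1-O(\varepsilon)$. ∎

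### D. Proofs of the Main Results

*Proof of Theorem 1:* Let $L=\lceil C/\varepsilon\rceil$. If $m<L^{128}$, apply Lemma 7 with $\varepsilon$ divided by a large constant. Now suppose that $m\ge L^{128}$.

If $G$ is finite, raise each $q_i$ to $\max\{q_i,1/(LG)\}$, keeping the weights $w_i$ fixed. This amounts to compromising each surviving AP with an additional probability of at most $1/(LG)$. If some target of $i$ had no other compromised member, the first such target remains so with probability at least $1-1/L$. Thus, in every assignment, $1-\gamma_i$ is multiplied by a factor in $[1-1/L,1]$. It suffices to solve the modified instance, which satisfies (5).

Run both algorithms with $\kappa_{io}=w_iv(o)$ and $\tau=\delta/L$. By Lemma 2(a) and (13),

$$\sum_iw_i\big(1-v(o_i)\big)\ge(1-O(1/L))\,W^*.$$

If $o_i\ne0$, then $1-v(o_i)\ge\delta/2$, and (14) gives

$$1-\gamma_i\ge1-v(o_i)-4\delta/L\ge(1-8/L)\big(1-v(o_i)\big).$$

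APs of level $0$ contribute nothing to the sum above. Hence $W\ge(1-O(1/L))W^*\ge(1-\varepsilon)W^*$. The failure probability is at most $e^{-L}\le\varepsilon$. ∎

For the remaining proofs, let $L=\lceil C(\ln N+1/\varepsilon)\rceil$, so that $m_0=L^{128}$. Let $\tau=(\varepsilon/n)^4/L$. For large $C$ we have $\tau\ge e^{-L}$, and both algorithms run in time $\mathrm{poly}(N,1/\varepsilon)$.

We serve the safe APs by Lemma 6, using the $L^3$ targets that Lemma 5 leaves unused. By (1), they have $p_i\le(1+\varepsilon^2)(1-\alpha_i)$, while no assignment gives them less than $1-\alpha_i$. We run both algorithms on the other APs. Deleting the safe APs from a competing assignment can only help these others, so Lemma 2 still applies.

For each remaining AP, define

$$\hat p_{io}=1-\alpha_i+\alpha_iv(o)\ge q_i.$$

Since $e^{-L}\le\tau\le q_i/L$, inequality (14) implies

$$p_i\le(1+O(1/L))\,\hat p_{i,o_i}. \tag{18}$$

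*Proof of Theorem 2:* Use the costs $\kappa_{io}=x_i\hat p_{io}$. Let $p_i^*$ be the blocking probabilities of an optimal assignment. By Lemma 2(b) and $e^{-L}\le q_i/L\le p_i^*/L$, the program $\mathrm{LP}(m)$ has a solution in which

$$\sum_oz_{io}\hat p_{io}\le(1+O(1/L))\,p_i^*$$

for every remaining AP. By (13) and (18), the output satisfies $\sum_ix_ip_i\le(1+O(1/L))\sum_ix_ip_i^*$ over these APs. Adding the safe APs gives $B\le(1+\varepsilon)B^*$. ∎

*Proof of Theorem 3:* For a safe AP, let $\beta_i=1-\alpha_i$. For each other AP and each option $o$, choose a rational number between $\hat p_{io}/(1+\varepsilon/2)$ and $\hat p_{io}/(1+\varepsilon/4)$. Let $\beta_{io}$ be the larger of this number and $1-\alpha_i$. Use the costs $\kappa_{io}=f_i(\beta_{io})$. Insurance is cheapest, since $\beta_{i,\mathsf{ins}}=1-\alpha_i$.

Run both algorithms with

$$m^+=\max\big\{\lceil(1+1/L)m\rceil,\ m_0\big\}\le(1+\varepsilon)m+m_0$$

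in place of $m$, and set $\beta_i=\beta_{i,o_i}$. These numbers depend only on Level-Select, which is deterministic.

Consider any assignment with $m$ targets and blocking probabilities $p_i^*$. Lemma 2(c) gives a solution of $\mathrm{LP}(m^+)$ in which each AP takes a single option $o$ with $\hat p_{io}\le(1+O(1/L))p_i^*$. For that option, $\beta_{io}\le p_i^*$. Monotonicity of the $f_i$ and (13) give the first claim. The second follows from (18), since

$$p_i\le(1+O(1/L))(1+\varepsilon/2)\,\beta_i\le(1+\varepsilon)\beta_i.\qquad∎$$

*Proof of Corollary 1:* If the APs with $\alpha_i=1$ have fraction bounds summing to at least $1$, connect only them to one target and obtain attack cost $0$. Otherwise, at least $2^{-N}$ of the traffic must use APs with $p_i\ge2^{-N}$, so $2^{-2N}/n\le a^*\le1$.

For each power $a$ of $1+\varepsilon$ in this interval, compute the numbers $\beta_i$ of Theorem 3 for

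$$f_i(\beta)=-\min\{b_i,\,a/\beta\},$$

where $a/0=\infty$. If $a\ge a^*$, the theorem gives $\sum_i\min\{b_i,a/\beta_i\}\ge1$. The least power $a$ for which this inequality holds is therefore at most $(1+\varepsilon)a^*$.

Build the assignment for that value of $a$, and choose rates $0\le x_i\le\min\{b_i,a/\beta_i\}$ that sum to $1$. Then $p_ix_i\le(1+\varepsilon)\beta_ix_i\le(1+\varepsilon)^2a^*$ for every $i$. ∎
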